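# The Minimax First-Order Regret of Differentially Private Distributed Online Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed online optimization of smooth nonconvex costs over time-varying digraphs when every message can be intercepted. Zhou and Li obtained first-order regret $O((1+\epsilon^{-2})\sqrt T)$ with privacy budget $\epsilon$ per round. We propose a dual averaging algorithm with truncated tree noise whose entire transcript is $\epsilon$-differentially private with respect to any one cost function. For $N$ nodes, dimension $d$, normalized smoothness $\kappa$ and a $B$-strongly connected network, we prove the regret bound
$$O\big(N^{3/2}\sqrt{BT}\big)+\widetilde O\big((\kappa N^2d^2T/\epsilon^2)^{1/3}+\sqrt N\,d/\epsilon\big),$$
where the hidden logarithms do not involve $T$. Furthermore, we prove a lower bound for all private algorithms that matches every term up to these logarithms, provided $N\ge2$, $\epsilon\le d$ and $T\ge\max\{NB,\ d/\epsilon,\ N\kappa^2d/\epsilon\}$.

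**Keywords:** Nonconvex costs; differential privacy; distributed online optimization; minimax regret.

## 1. Introduction

In distributed online optimization, the nodes of a network repeatedly choose decisions to minimize a sum of time-varying local costs. For convex costs, performance is measured by the regret in function values, whose dependence on the network is well understood ([1]). For nonconvex costs, Lu and Wang ([2]) used a regret based on the first-order optimality condition. We call it the first-order regret.

Messages can reveal the local costs, and differential privacy ([3]) limits this leakage. A standard tool for private online learning is tree aggregation ([4, 5]). With it, Kairouz et al. ([6]) obtained regret $\widetilde O(d^{1/4}\sqrt{T/\epsilon})$ for one learner with convex costs under $(\epsilon,\delta)$-privacy. Agarwal and Singh ([7]) showed that privacy has only an additive price for linear costs. Asi et al. ([8]) obtained an additive price for convex costs using lazy algorithms. Over networks, Chen and Wang ([9]) achieved a finite cumulative budget for online learning, and Wang and Tang ([10]) obtained $(\epsilon,\delta)$-privacy of the whole trajectory for convex costs. Zhang et al. ([11]) used correlated noise to bound the dynamic regret of federated learning for several classes of nonconvex costs.

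The closest work is that of Zhou and Li ([12]), who treated general smooth nonconvex costs over time-varying digraphs. Their main theorem bounds the first-order regret by $U_1+U_2\sqrt T$, where $U_2$ contains a term of order $d^2/\epsilon^2$. To our knowledge, this is the best bound available for their problem.

There are two difficulties in finding the optimal rate. First, tree aggregation reuses each noise vector. The argument of [7] needs the gradients to be independent of that noise, which fails for nonlinear costs. Bounds on function-value regret such as [8] do not control first-order regret. Second, a lower bound must cover arbitrary interactive algorithms, including those that build up negative regret in early rounds.

**Table 1.** Dependence of the regret on $T,d,\epsilon$, with logarithms omitted.

| Reference | Costs and regret | Network | Privacy | Upper bound |
|---|---|---|---|---|
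| [7] | linear | one learner | $\epsilon$ in total | $\sqrt T+d/\epsilon$ |
| [8] | convex, function values | one learner | $(\epsilon,\delta)$ in total | $\sqrt T+\sqrt d\,T^{1/3}/\epsilon^{2/3}$ |
| [12] | nonconvex, first-order | time-varying directed | $\epsilon$ per round | $(\sqrt d+d^{3/2}/\epsilon+d^2/\epsilon^2)\sqrt T$ |
| this work | nonconvex, first-order | time-varying directed | $\epsilon$ in total | $\sqrt T+(d^2T/\epsilon^2)^{1/3}+d/\epsilon$ |

Our contributions are as follows.

We give an algorithm that evaluates one gradient per node per round and protects each cost function over the whole horizon (Theorem 1). Its price of privacy is additive and grows as $T^{1/3}$ (Theorem 2). For example, if $\epsilon=T^{-1/4}$ and the other parameters are fixed, the bound of [12] is linear in $T$, while ours is $O(\sqrt T\ln T)$. The main step is an exchange argument that controls the dependence between the gradients and the reused noise.

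We prove that this price is unavoidable on every network and in every dimension, including $d=1$ (Theorem 3). For the horizons stated in the abstract, this determines the minimax regret in all parameters up to a logarithmic factor independent of $T$ (Corollary 1).

Section 2 describes the problem, Section 3 gives the algorithm, and Section 4 contains the analyses. Section 5 concludes.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_1$ is the 1-norm, and $\|\cdot\|_F$ is the Frobenius norm. The all-ones vector is $\mathbf 1$. A $Lap(\lambda)$ vector has independent coordinates with density $e^{-|x|/\lambda}/(2\lambda)$. The letter $c$ denotes positive absolute constants.

## 2. Preliminaries and Problem Description

### 2.1. Graph theory

In round $t$, the nodes $1,\dots,N$ communicate over a digraph $G(t)$ with weight matrix $A(t)=(a_{ij}(t))$. For $i\ne j$, we have $a_{ij}(t)>0$ exactly when $j$ can send to $i$. The network is $B$-strongly connected if the union of $G((r-1)B+1),\dots,G(rB)$ is strongly connected for every $r\ge1$.

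**Assumption 1.** The network is $B$-strongly connected. Each $A(t)$ is doubly stochastic with positive diagonal, and its positive entries are at least $a>0$.

### 2.2. Problem description

A data set $\mathcal F=(f_t^j)_{t\le T,\,j\le N}$ is fixed in advance, and $F_t=\sum_jf_t^j$. In round $t$, node $i$ chooses $x_t^i\in\Omega$, then learns $f_t^i$, and then sends messages along $G(t)$.

The nodes have independent private random seeds. Each decision or message of a node is a measurable function of its seed, the costs it has seen and the messages it has received.

**Assumption 2.** The set $\Omega\subset\mathbb R^d$ is compact and convex, with diameter at most $\eta$. After a translation, $0\in\Omega$.

**Assumption 3.** Each $f_t^j$ is differentiable, and for $x,y\in\Omega$,
$$\|\nabla f_t^j(x)\|\le\theta,\qquad\|\nabla f_t^j(x)-\nabla f_t^j(y)\|\le\beta\|x-y\|.$$

These assumptions hold throughout. We write
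$$\kappa=\frac{\beta\eta}{\theta},\qquad\nu=\frac{d}{\epsilon\sqrt N}.$$
Let $\Lambda$ be the least positive integer with $2^\Lambda\ge16\nu^2\Lambda^2$. Then $\Lambda=O(\ln(2+\nu))$.

**Definition 1.** The first-order regrets of node $i$ are
$$R_T^i=\max_{x\in\Omega}\mathbb E\sum_{t=1}^T\langle\nabla F_t(x_t^i),x_t^i-x\rangle,\qquad\widehat R_T^i=\mathbb E\max_{x\in\Omega}\sum_{t=1}^T\langle\nabla F_t(x_t^i),x_t^i-x\rangle.$$

The quantity bounded in [12] is $R_T^i$, and $R_T^i\le\widehat R_T^i$. We bound $\widehat R_T^i$ from above and $R_T^i$ from below.

## 3. Algorithm Design

The algorithm is a form of dual averaging ([13]), run in blocks as in [1]. Its parameters are a step size $\alpha>0$, a block length $b$ and an integer tree height $0\le h\le\Lambda-1$.

Let $\varphi$ be continuous and 1-strongly convex on $\Omega$, with $0\le\varphi\le\eta^2/2$. One choice is $\varphi(x)=\|x\|^2/2$. Any continuous strongly convex function qualifies after rescaling, shifting and, if necessary, enlarging $\eta$. Define
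$$\Psi(y)=\min_{x\in\Omega}\{\langle y,x\rangle+\varphi(x)/\alpha\},$$
and let $\pi(y)$ be the minimizer.

Node $j$ draws independent $Lap(\lambda)$ vectors $\xi_{\ell,q}^j$ and $\zeta_q^j$, where $\lambda=2\sqrt d\,\theta(h+1)/\epsilon$. Its noise for block $m\ge0$ is
$$z_m^j=\sum_{\ell=0}^{h-1}\xi^j_{\ell,\lfloor m/2^\ell\rfloor}+\sum_{q=1}^{\lfloor m/2^h\rfloor}\zeta_q^j.\tag{1}$$
This is the dyadic noise of [4, 5], truncated at height $h$. A vector at level $\ell$ is replaced after $2^\ell$ blocks, whereas each $\zeta_q^j$ is kept permanently.

Let $K=\lfloor(T-1)/b\rfloor$. For $0\le m\le K$, block $m$ is $I_m=\{mb+1,\dots,\min((m+1)b,T)\}$.

**Algorithm 1.** Private distributed dual averaging with truncated tree noise, at node $j$.

1. Set $w_0^j=0$, $s_{-1}^j=s_0^j=0$ and $y_0^j=\hat y_0^j=0$.
2. For $m=0,\dots,K$:
   - Play $x_t^j=w_m^j$ for all $t\in I_m$.
   - If $m<K$, form $y_{m+1}^j=s_{m-1}^j+z_{m+1}^j$ at the start of the block. During the block, compute an estimate $\hat y_{m+1}^j$ of $\frac1N\sum_iy_{m+1}^i$. Set $w_{m+1}^j=\pi(\hat y_{m+1}^j)$.
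   - If $m\ge1$, set $g_m^j=\sum_{t\in I_m}\nabla f_t^j(w_m^j)$ and $s_m^j=s_{m-1}^j+g_m^j$ at the end of the block.

The estimate can be computed in either of two ways.

*Flooding.* Each node forwards all the labeled vectors $y_{m+1}^i$ that it knows, and averages them at the end of the block. We call $b$ *valid* if it is a multiple of $NB$. This version does not use the weights.

*Gossip.* Node $j$ starts from $u^j=\hat y_m^j+y_{m+1}^j-y_m^j$, updates $u^j\leftarrow\sum_ia_{ji}(t)u^i$ in each round, and takes the final value as $\hat y_{m+1}^j$. As in [12], each message is one vector. We call $b$ *valid* if, for every $m$,
$$\Big\|A((m+1)b)\cdots A(mb+1)-\tfrac1N\mathbf 1\mathbf 1^\top\Big\|\le\rho:=\frac1{8N(1+2\kappa)(1+4\nu\Lambda^{3/2})}.\tag{2}$$

**Remark 1.** By [14, Lemmas 3 and 5], under Assumption 1 each of the successive groups of $B$ gossip rounds multiplies the squared distance from consensus by at most $1-a/(2N^2)$. Hence $b=B\lceil4N^2a^{-1}\ln(1/\rho)\rceil$ is always valid for gossip. Networks that mix faster allow smaller $b$.

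## 4. Algorithm Analyses

We write $g_m,s_m,z_m,y_m,\xi_{\ell,q},\zeta_q$ for the averages of the corresponding vectors over the nodes. Thus $\|g_m\|\le b\theta$ and $y_m=s_{m-2}+z_m$ for $m\ge1$. Each $\xi_{\ell,q}$ and each $\zeta_q$ has mean zero and expected squared norm
$$\sigma^2=2d\lambda^2/N=8\theta^2\nu^2(h+1)^2.\tag{3}$$

### 4.1. Differential privacy analysis

**Definition 2.** Two data sets are adjacent if they differ in one function $f_t^j$. Let $O$ be the list of all messages on all links in all rounds. An algorithm is $\epsilon$-differentially private if
$$\mathbb P_{\mathcal F}[O\in\mathcal O]\le e^\epsilon\,\mathbb P_{\mathcal F'}[O\in\mathcal O]$$
for all adjacent $\mathcal F,\mathcal F'$ and all measurable $\mathcal O$.

**Theorem 1.** *Algorithm 1 is $\epsilon$-differentially private, even if all decisions are included in $O$.*

**Proof.** All messages and decisions are functions of $Y=(y_m^i)_{m,i}$, so it suffices to treat $Y$. Let $\mathcal F'$ replace $f_t^j$ by $\tilde f$, where $t\in I_{m_0}$. Costs in block 0 are never used, so assume $m_0\ge1$.

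Put $q=\lceil(m_0+2)/2^h\rceil$. The integer interval $[m_0+2,q2^h)$ has length less than $2^h$. The binary expansion of this length splits it into at most $h$ intervals of the form $[r2^\ell,(r+1)2^\ell)$ with $\ell<h$. Select the corresponding vectors $\xi_{\ell,r}^j$, together with $\zeta_q^j$. By (1), $z_m^j$ contains exactly one selected vector if $m\ge m_0+2$, and none otherwise.

Condition on all unselected noise. This fixes $w_{m_0}^j$, and hence fixes
$$\Delta=\nabla f_t^j(w_{m_0}^j)-\nabla\tilde f(w_{m_0}^j),\qquad\|\Delta\|_1\le2\sqrt d\,\theta.$$
Run the algorithm on $\mathcal F'$ with every selected vector increased by $\Delta$. By induction on $m$, this run produces the same $Y$ as the original run on $\mathcal F$. Indeed, the earlier decisions agree, and for $m\ge m_0+2$ the change $-\Delta$ in $s_{m-2}^j$ cancels the change $\Delta$ in $z_m^j$.

The shift changes the joint density of the selected vectors by a factor of at most $\exp((h+1)\|\Delta\|_1/\lambda)\le e^\epsilon$. Integrating over the unselected noise proves the claim. ∎

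**Remark 2.** Changing $r$ functions costs at most $r\epsilon$. In particular, changing one function in every round costs $T\epsilon$, which is the horizon guarantee of [12].

### 4.2. Regret analysis

We first recall a standard fact.

**Lemma 1** ([13]). *The function $\Psi$ is concave and differentiable, $\nabla\Psi=\pi$, and $\pi$ is $\alpha$-Lipschitz. Consequently,*
$$\Psi(y+g)\ge\Psi(y)+\langle\pi(y),g\rangle-\tfrac\alpha2\|g\|^2.\tag{4}$$

Let $e_m=\max_j\|\hat y_m^j-y_m\|$ and $\gamma=b\theta/(4+8\kappa)$.

**Lemma 2.** *If $b$ is valid, then $\mathbb Ee_m^2\le\gamma^2$ for all $m$.*

**Proof.** Under flooding, the set of nodes that know a given vector gains a node in each group of $B$ rounds until it contains every node. Hence $e_m=0$.

Under gossip, double stochasticity shows by induction that the average of the $\hat y_m^j$ is $y_m$. Let $D_m$ and $Y_m$ be the matrices with rows $\hat y_m^j-y_m$ and $y_m^j$, respectively. If $W$ is the product of the weight matrices of block $m-1$, then
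$$D_m=(W-\tfrac1N\mathbf 1\mathbf 1^\top)(D_{m-1}+Y_m-Y_{m-1}),\qquad D_0=0.$$
Each row of $Y_m-Y_{m-1}$ is a vector of norm at most $b\theta$ plus a signed sum of at most $2h+1$ independent noise vectors. By (3),
$$(\mathbb E\|Y_m-Y_{m-1}\|_F^2)^{1/2}\le\sqrt N\big(b\theta+\sigma\sqrt{(2h+1)N}\big)\le Nb\theta(1+4\nu\Lambda^{3/2}).$$
By (2) and Minkowski's inequality, $(\mathbb E\|D_m\|_F^2)^{1/2}$ is at most $\rho/(1-\rho)\le2\rho$ times this bound. It is therefore at most $\gamma$. ∎

The next lemma is the main step. Its symmetrization is in the spirit of replace-one stability ([15]). The time scale $1/(\alpha\beta)$ also appears in the analysis of correlated noise in [16].

**Lemma 3.** *Suppose $b$ is valid, and either $h=0$ or $2^h\alpha\beta b\le1$. Let*
$$Q=\sum_{m=1}^K\big[\Psi(s_{m-1}+z_{m-1})-\Psi(s_{m-1}+z_m)\big].$$
*Then*
$$\mathbb EQ\le4h\alpha^2\beta\sigma^2T+\frac{\alpha\sigma^2T}{2^{h+1}b}+\frac{\alpha b\theta^2T}{32}.$$

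**Proof.** We pass from $z_{m-1}$ to $z_m$ one vector at a time. First, for each $\ell<h$ with $2^\ell\mid m$, we replace the vector at level $\ell$. Then, if $2^h\mid m$, we add $\zeta_{m/2^h}$.

*Additions.* The vector $\zeta_{m/2^h}$ is centered and independent of $s_{m-1}$ and the rest of $z_m$. By (4), adding it decreases $\Psi$ by at most $\alpha\sigma^2/2$ in expectation. There are at most $T/(2^hb)$ additions.

*Replacements.* Let $m=q2^\ell$, $\xi=\xi_{\ell,q-1}$ and $\xi'=\xi_{\ell,q}$. The replacement contributes
$$X=\Psi(s_{m-1}+u+\xi)-\Psi(s_{m-1}+u+\xi'),$$
where $u$ is a sum of noise vectors not at level $\ell$.

Consider a second run in which $\xi_{\ell,q-1}^j$ and $\xi_{\ell,q}^j$ are exchanged for every $j$, and mark its variables by primes. The exchange preserves the law of the noise and leaves $u$ unchanged. Hence $X$ has the same law as
$$X'=\Psi(s'_{m-1}+u+\xi')-\Psi(s'_{m-1}+u+\xi).$$
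Write both differences as integrals of $\pi$ along the segment from $\xi'$ to $\xi$. Lemma 1 then gives
$$\mathbb EX=\tfrac12\mathbb E[X+X']\le\tfrac\alpha2\,\mathbb E\big[\|s_{m-1}-s'_{m-1}\|\,\|\xi-\xi'\|\big].\tag{5}$$

Put $D=\max_{r\le m-1}\|s_r-s'_r\|$. The two runs make the same decisions in blocks $r<m-2^\ell$. For $m-2^\ell\le r<m$ with $r\ge1$, we have $\|y_r-y'_r\|\le D+\|\xi-\xi'\|$. Assumption 3 and Lemma 1 give
$$\|g_r-g'_r\|\le\alpha\beta b\,\big(D+\|\xi-\xi'\|+e_r+e'_r\big).$$
Sum over these $r$ and use $2^\ell\alpha\beta b\le1/2$ to absorb $D$. We obtain
$$D\le2\alpha\beta b\sum_{r=m-2^\ell}^{m-1}\big(\|\xi-\xi'\|+e_r+e'_r\big).$$
Insert this into (5). By $\mathbb E\|\xi-\xi'\|^2=2\sigma^2$, Lemma 2 and the Cauchy–Schwarz inequality,
$$\mathbb EX\le2^\ell b\alpha^2\beta\,(2\sigma^2+2\sqrt2\sigma\gamma)\le2^\ell b\alpha^2\beta\,(4\sigma^2+\gamma^2).$$

Level $\ell$ is replaced at most $T/(2^\ell b)$ times, so all replacements together contribute at most $h\alpha^2\beta T(4\sigma^2+\gamma^2)$. Finally, $h\alpha\beta b\le1/2$ and $\gamma\le b\theta/4$ imply $h\alpha^2\beta T\gamma^2\le\alpha b\theta^2T/32$. ∎

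**Lemma 4.** *Under the conditions of Lemma 3, every node $i$ satisfies*
$$\frac{\widehat R_T^i}N\le\theta\eta\sqrt{bT}+\frac{\eta^2}\alpha+2\alpha b\theta^2T+4h\alpha^2\beta\sigma^2T+\frac{\alpha\sigma^2T}{2^hb}+2\eta\sigma\sqrt h.\tag{6}$$

**Proof.** Block 0 contributes at most $\theta\eta\min(b,T)\le\theta\eta\sqrt{bT}$.

For $m\ge1$, we have $\|w_m^j-\pi(y_m)\|\le\alpha e_m$ for every $j$. Thus, for all $x\in\Omega$,
$$\frac1N\sum_{t\in I_m}\langle\nabla F_t(w_m^i),w_m^i-x\rangle\le\langle g_m,\pi(y_m)-x\rangle+\alpha b(\theta+2\beta\eta)e_m.\tag{7}$$
By Lemma 2, the last terms have expected sum at most $\alpha b\theta^2T/4$.

Since $\|s_{m-1}+z_m-y_m\|\le b\theta$, Lemma 1 gives
$$\langle g_m,\pi(y_m)\rangle\le\Psi(s_m+z_m)-\Psi(s_{m-1}+z_m)+\tfrac32\alpha b^2\theta^2.$$
The definition of $\Psi$ gives
$$\Psi(s_K+z_K)\le\langle s_K,x\rangle+\eta\|z_K\|+\frac{\eta^2}{2\alpha},\qquad\Psi(z_0)\ge-\eta\|z_0\|.$$
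Summing over $m$, we obtain, simultaneously for all $x\in\Omega$,
$$\sum_{m=1}^K\langle g_m,\pi(y_m)-x\rangle\le\frac{\eta^2}{2\alpha}+\eta(\|z_0\|+\|z_K\|)+Q+\tfrac32\alpha b\theta^2T.\tag{8}$$
By (1) and (3),
$$\eta\,\mathbb E(\|z_0\|+\|z_K\|)\le2\eta\sigma\sqrt h+\eta\sigma\sqrt{\frac T{2^hb}}\le2\eta\sigma\sqrt h+\frac{\eta^2}{2\alpha}+\frac{\alpha\sigma^2T}{2^{h+1}b}.$$
Combining this with (7), (8) and Lemma 3 proves (6), because $\frac32+\frac14+\frac1{32}<2$. ∎

We now state the upper bound.

**Theorem 2.** *Suppose Assumptions 1–3 hold.*

*(i) Use flooding or gossip with a valid $b$. Set*
$$\alpha=\frac{\eta/\theta}{2\sqrt{bT}+4\Lambda(\kappa\nu^2T)^{1/3}}.$$
*Let $h$ be the largest integer in $[0,\Lambda-1]$ such that $h=0$ or $2^h\alpha\beta b\le1$. Then every node $i$ satisfies*
$$\widehat R_T^i\le6N\theta\eta\Big[\sqrt{bT}+\Lambda(\kappa\nu^2T)^{1/3}+\Lambda^{3/2}\nu\Big].\tag{9}$$

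*(ii) Use flooding with $h=0$. Let $b$ be the least multiple of $NB$ with $b\ge\nu$, and set $\alpha=\eta/(3\theta\sqrt{bT})$. Then, for every value of $\beta$,*
$$\widehat R_T^i\le8N\theta\eta\sqrt{(NB+\nu)T}.$$

**Proof.** (i) Consider the fifth term of (6). If $h=\Lambda-1$, then $\sigma^2\le2^h\theta^2$ by the definition of $\Lambda$, so this term is at most $\alpha b\theta^2T$. Otherwise $2^{h+1}\alpha\beta b>1$, and the term is at most $2\alpha^2\beta\sigma^2T$. In both cases, (3) and (6) give
$$\frac{\widehat R_T^i}N\le\theta\eta\sqrt{bT}+\frac{\eta^2}\alpha+3\alpha b\theta^2T+32\alpha^2\beta\theta^2\nu^2\Lambda^3T+6\theta\eta\Lambda^{3/2}\nu.$$
Put $Z=\Lambda(\kappa\nu^2T)^{1/3}$. The second term equals $\theta\eta(2\sqrt{bT}+4Z)$. The third is at most $\frac32\theta\eta\sqrt{bT}$, and the fourth is at most $2\theta\eta Z$. This proves (9).

(ii) Here $\sigma^2=8\theta^2\nu^2\le8\theta^2b^2$. The right side of (6) is therefore at most
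$$\theta\eta\sqrt{bT}+\eta^2/\alpha+10\alpha b\theta^2T\le8\theta\eta\sqrt{bT}.$$
The claim follows from $b\le NB+\nu$. ∎

**Remark 3.** With flooding and $b=NB$, the coefficient of $\sqrt T$ in (9) does not depend on $d$, $\epsilon$ or $\beta$. With gossip, it depends on them only through $\sqrt{\ln(1/\rho)}$. Neither version needs the conditions on the Bregman divergence in [12, Assumption 4].

### 4.3. Lower bound analysis

In this subsection, $N\ge2$ and $\Omega$ is a Euclidean ball of diameter $\eta$. We rescale the variables by $\eta/2$ and the costs by $\theta\eta/4$. Then $\Omega$ is the unit ball, $\theta=\eta=2$ and $\beta=\kappa$, and regrets are divided by $\theta\eta/4$.

Fix an arbitrary $\epsilon$-differentially private algorithm and a node $i$, and write $x_t=x_t^i$. Only the messages are required to be private. Put $k=d/(8\epsilon)$.

A *history* is a deterministic choice of all costs up to some round $t_0$. For a history, define
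$$L=\sum_{t\le t_0}\mathbb E\langle\nabla F_t(x_t),x_t\rangle,\qquad S=\sum_{t\le t_0}\mathbb E\nabla F_t(x_t).$$
If the history is completed by zero costs, then
$$R_T^i=L+\|S\|.\tag{10}$$

We extend a history by a *random window* of $n\ge k$ rounds with costs
$$f_t^j(x)=\chi_t\langle v_j,x\rangle+\phi_t(x).\tag{11}$$
The functions $\phi_t$ are deterministic, convex and $\beta$-smooth, with gradients of norm at most 1. The $\chi_t$ are Bernoulli variables with mean $p=k/n$. We set $v_i=0$, and for $j\ne i$ we draw $v_j$ uniformly from $\{\pm d^{-1/2}\}^d$. All these variables are independent of each other and of the seeds.

Every realization of (11) satisfies Assumption 3. Write $|\chi|=\sum_t\chi_t$ and $V=\sum_jv_j$. The fourth-moment bound for sums of random signs and Hölder's inequality give
$$\mathbb E\|V\|^2=N-1,\qquad\mathbb E\|V\|^4\le3(N-1)^2,\qquad\mathbb E\|V\|\ge\sqrt{(N-1)/3}.\tag{12}$$

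The next lemma shows that node $i$ cannot learn $V$. It combines two known tools: conditional independence given a transcript ([17]) and group privacy at scale $d/\epsilon$ ([18]).

**Lemma 5.** *Let $\mathcal G$ be generated by $\chi$, the seed of node $i$, and the messages $O$ up to the end of the window. Then each $x_t$ in the window is $\mathcal G$-measurable, and $\mu=\mathbb E[V\mid\mathcal G]$ satisfies*
$$\mathbb E\|V-\mu\|^2\ge\tfrac34(N-1),\qquad\mathbb E\|\mu\|^2\le\tfrac14(N-1).$$

**Proof.** Measurability holds because the costs of node $i$ are deterministic.

Let $U_j$ consist of $v_j$ and the seed of node $j$. Given $\chi$, the $U_j$ are independent. Each message is a function of $\chi$, the earlier messages and a single $U_j$. Conditioning on it therefore changes only one factor of the product law. By induction, the $U_j$ are independent given $(\chi,O)$. Hence the $v_j$ with $j\ne i$ are independent given $\mathcal G$, with conditional means $\mu_j=\mathbb E[v_j\mid\chi,O]$.

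Changing $v_j$ changes at most $|\chi|$ functions. Definition 2 and Bayes' formula thus give $\mathbb P[v_j=v\mid\chi,O]\le e^{\epsilon|\chi|}2^{-d}$ for every $v$. By Jensen's inequality and $\cosh u\le e^{u^2/2}$,
$$e^{d\|\mu_j\|^2}\le\mathbb E\big[e^{d\langle\mu_j,v_j\rangle}\mid\chi,O\big]\le e^{\epsilon|\chi|+d\|\mu_j\|^2/2}.$$
It follows that $\mathbb E\|\mu_j\|^2\le2\epsilon k/d=1/4$. Conditional independence now gives
$$\mathbb E\|V-\mu\|^2=\sum_{j\ne i}(1-\mathbb E\|\mu_j\|^2)\ge\tfrac34(N-1).$$
The second bound follows from $\mathbb E\|\mu\|^2=\mathbb E\|V\|^2-\mathbb E\|V-\mu\|^2$. ∎

We next choose $\phi_t$ to penalize fluctuations of $x_t$. A potential function makes the resulting losses add up over the windows.

**Lemma 6.** *Let $J\ge3$ be an integer and $n=\lfloor T/J\rfloor$. Suppose*
$$n\ge k,\qquad\beta_0:=\frac{k\sqrt{(N-1)J}}{nN}\le\beta.$$
*Then some data set of convex costs satisfying Assumption 3 has $R_T^i\ge\frac3{32}k\sqrt{(N-1)J}$.*

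**Proof.** Put $M=nN\beta_0/4$, so that the claimed bound is $3M/8$. Suppose, for a contradiction, that every such data set has $R_T^i<3M/8$. Define
$$\Gamma(S)=\max_{\|u\|\le1}\big\{\langle u,S\rangle-\tfrac M2\|u\|^2\big\}\le\|S\|.\tag{13}$$

We show that any history with $L+\Gamma(S)\ge0$ and at least $n$ rounds remaining can be extended by $n$ rounds so that $L+\Gamma(S)$ increases by at least $M/(2J)$. Applying this $J$ times, starting from the empty history, gives $L+\|S\|\ge M/2$. By (10), this is the desired contradiction.

*Step 1: the size of $S$.* By (10), $\|S\|-\Gamma(S)\le L+\|S\|<3M/8$. The left side is nondecreasing in $\|S\|$ and equals $3M/8$ when $\|S\|=M/2$. Hence $\|S\|\le M/2$ and $\Gamma(S)=\|S\|^2/(2M)$.

*Step 2: the costs.* Let $\Pi$ be the projection onto the unit ball, and define the Huber function
$$\phi(x)=\max_{\|u\|\le1}\Big\{\langle u,x\rangle-\frac{\|u\|^2}{2\beta_0}\Big\},\qquad\psi(x):=\nabla\phi(x)=\Pi(\beta_0x).$$
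Use the window (11) with $\phi_t(x)=\phi(x-c_t)$, where the centers are chosen successively as follows.

The earlier centers determine the law of $x_t$ over $v$, $\chi$ and the seeds. Let $c_t$ minimize the differentiable coercive function $y\mapsto\mathbb E\phi(x_t-y)$ on $\mathbb R^d$. Then $\mathbb E\psi(x_t-c_t)=0$. The centers are deterministic, so Lemma 5 applies. Moreover,
$$H_t:=\nabla F_t(x_t)=\chi_tV+N\psi(x_t-c_t)\quad\text{satisfies}\quad\mathbb EH_t=0.\tag{14}$$

*Step 3: the average increment.* Each value of $(\chi,v)$ defines a deterministic extension of the history, with increments
$$\Delta L=\sum_t\mathbb E[\langle H_t,x_t\rangle\mid\chi,v],\qquad\Delta S=\sum_t\mathbb E[H_t\mid\chi,v].$$
Let $\delta_0=pV/(N\beta_0)$, and let $\delta$ be its projection onto the ball of radius $1/2$. Then $\|\delta-\delta_0\|=(\|\delta_0\|-\frac12)_+\le\|\delta_0\|^2/2$. By (12) and $J\ge3$,
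$$\mathbb E\|\delta\|^2\le\mathbb E\|\delta_0\|^2=\frac1J,\qquad\mathbb E\|\delta-\delta_0\|^2\le\frac3{4J^2}\le\frac1{4J}.\tag{15}$$
By Step 1, the vector $u=S/M+\delta$ is feasible in (13). Therefore
$$\Gamma(S+\Delta S)-\Gamma(S)\ge\langle S/M+\delta,\Delta S\rangle-\tfrac M2\|\delta\|^2.$$
The vectors $S$ and $c_t$ are deterministic, and $\delta$ depends only on $v$. Using (14) and (15), we obtain
$$\mathbb E\big[\Delta L+\Gamma(S+\Delta S)-\Gamma(S)\big]\ge\sum_t\mathbb E\langle H_t,x_t-c_t+\delta\rangle-\frac M{2J}.\tag{16}$$

*Step 4: one round.* The variable $\chi_t$ is independent of $(v,x_t)$. In (16) we may therefore replace $H_t$ by $\bar H_t=pV+N\psi(x_t-c_t)$. Since $\|pV/N\|\le1$, we have $\psi(-\delta_0)=-pV/N$, and so
$$\bar H_t=N\big[\psi(x_t-c_t)-\psi(-\delta_0)\big].$$
Projections satisfy $\langle\Pi x-\Pi y,x-y\rangle\ge\|\Pi x-\Pi y\|^2$. Hence $\langle\bar H_t,x_t-c_t+\delta_0\rangle\ge\|\bar H_t\|^2/(N\beta_0)$, and Young's inequality gives
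$$\langle\bar H_t,x_t-c_t+\delta\rangle\ge\frac{\|\bar H_t\|^2}{2N\beta_0}-\frac{N\beta_0}2\|\delta-\delta_0\|^2.$$
Because $\psi(x_t-c_t)$ is $\mathcal G$-measurable, Lemma 5 gives
$$\mathbb E\|\bar H_t\|^2\ge p^2\,\mathbb E\|V-\mu\|^2\ge\frac{3(N\beta_0)^2}{4J}.$$
Together with (15), this shows that each summand in (16) is at least $(\frac38-\frac18)N\beta_0/J$.

The right side of (16) is thus at least $M/J-M/(2J)=M/(2J)$. Some value of $(\chi,v)$ attains at least this average. Fixing that value gives the required extension. ∎

**Theorem 3.** *Let $N\ge2$, and let $\Omega$ be a Euclidean ball of diameter $\eta$.*

*(i) Suppose $\epsilon\le d$ and $T\ge d/\epsilon$. For every network, every $\epsilon$-differentially private algorithm and every node $i$, some data set satisfying Assumption 3 has*
$$R_T^i\ge cN\theta\eta\Big[\nu+\min\big\{(\kappa\nu^2T)^{1/3},\ N^{-1/4}\sqrt{\nu T}\big\}\Big].\tag{17}$$

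*(ii) Suppose $T\ge NB$. There is a network satisfying Assumption 1, with $a=1/3$, on which every algorithm has $R_T^1\ge cN\theta\eta\sqrt{NBT}$ for some data set satisfying Assumption 3.*

**Proof.** (i) First use a single window with $n=T$ and $\phi_t=0$. Average (10) over $(\chi,v)$. By (12), Lemma 5 and the independence of $\chi_t$ from $(v,x_t)$, the average regret is
$$k\,\mathbb E\|V\|+p\sum_t\mathbb E\langle\mu,x_t\rangle\ge\Big(\frac1{\sqrt3}-\frac12\Big)k\sqrt{N-1}.$$
Since $N\nu/(8\sqrt2)\le k\sqrt{N-1}\le N\nu/8$, some data set has $R_T^i\ge cN\nu$.

Now put $J^*=\min\{(\kappa T/\nu)^{2/3},\ \epsilon T/d\}$. The bracket in (17) equals $\nu(1+\sqrt{J^*})$. If $J^*<3$, the preceding bound suffices.

Otherwise, take $J=\lfloor J^*\rfloor$. Since $\epsilon\le d$, we have $J\le T$, and therefore
$$n\ge\frac T{2J}\ge\frac d{2\epsilon}\ge k,\qquad\beta_0\le\frac{\nu\sqrt J}{8n}\le\frac{\nu J^{3/2}}{4T}\le\kappa=\beta.$$
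Lemma 6 gives $R_T^i\ge cN\nu\sqrt{J^*}$. Undoing the rescaling proves (17).

(ii) We use the delay argument of [1]. Let the undirected path $1,2,\dots,N$ be active only in rounds divisible by $B$. Give each active edge weight $1/3$, and put the remaining weight on the diagonal.

Let $q=\lfloor N/2\rfloor$, and split time into $P=\lfloor T/(qB)\rfloor$ periods of $qB$ rounds. In period $r$, give each node $j>q$ the cost $\varsigma_r\langle u,x\rangle$, where $u$ is a fixed unit vector and the $\varsigma_r$ are independent random signs. All other costs are zero.

Within a period, at most $q-1$ exchanges precede any decision. Thus the decisions of node 1 in period $r$ are independent of $\varsigma_r$, and the average of $L$ is zero. By (10), the average regret is
$$(N-q)qB\,\mathbb E\Big|\sum_{r\le P}\varsigma_r\Big|\ge(N-q)qB\sqrt{P/3}\ge cN\sqrt{NBT}.$$
Some choice of signs attains this bound. Undoing the rescaling completes the proof. ∎

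Define the minimax regret by
$$\mathcal R^*=\sup_{\text{networks}}\ \inf_{\text{algorithms}}\ \sup_{\mathcal F}\ \max_iR_T^i.$$
Here the networks are $B$-strongly connected, and the algorithms are $\epsilon$-differentially private with unrestricted message size.

**Corollary 1.** *Let $\Omega$ be a Euclidean ball of diameter $\eta$. Suppose $N\ge2$, $\epsilon\le d$ and $T\ge\max\{NB,\ d/\epsilon,\ N\kappa^2d/\epsilon\}$. Then*
$$c\,\mathcal U\le\mathcal R^*\le6\Lambda^{3/2}\,\mathcal U,\qquad\mathcal U=\theta\eta\Big[N^{3/2}\sqrt{BT}+\Big(\frac{\kappa N^2d^2T}{\epsilon^2}\Big)^{1/3}+\frac{\sqrt N\,d}\epsilon\Big].$$
*The same bounds hold with $\widehat R_T^i$ in place of $R_T^i$.*

**Proof.** The upper bound follows from Theorems 1 and 2(i), using flooding with $b=NB$. For the lower bound, $T\ge N\kappa^2d/\epsilon$ implies that the first entry of the minimum in (17) is the smaller one. Apply both parts of Theorem 3 on the network of part (ii), and take the larger bound. ∎

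**Remark 4.** Fix $\kappa>0$ and all other parameters except $T$ and $\epsilon$. In the range of Corollary 1, the minimax regret is $\widetilde\Theta(\sqrt T+T^{1/3}\epsilon^{-2/3})$. Up to logarithms, the nonprivate rate is therefore attainable exactly when $\epsilon\gtrsim T^{-1/4}$. The hard costs are convex, but the lower bound concerns first-order regret. We make no corresponding claim for regret in function values.

## 5. Conclusion

We have given a distributed algorithm for smooth nonconvex costs that protects each cost function over the whole horizon. It replaces the privacy term $d^2\sqrt T/\epsilon^2$ of [12] by $\widetilde O((d^2T/\epsilon^2)^{1/3}+d/\epsilon)$. In the range of Corollary 1, its flooding version is minimax optimal in all parameters up to a factor $O(\ln^{3/2}(2+\nu))$.

Two gaps remain. The first is this logarithmic factor. The second concerns the shorter horizons $\max\{NB,d/\epsilon\}\le T<N\kappa^2d/\epsilon$, where Theorems 2(ii) and 3 match only up to a factor $O(N^{1/4})$.

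## References

[1] Y. Wan et al., Optimal and efficient algorithms for decentralized online convex optimization, arXiv:2402.09173.

[2] K. Lu, L. Wang, Online distributed optimization with nonconvex objective functions: Sublinearity of first-order optimality condition-based regret, IEEE Transactions on Automatic Control 67 (2022) 3029–3035.

[3] C. Dwork, F. McSherry, K. Nissim, A. Smith, Calibrating noise to sensitivity in private data analysis, TCC, 2006.

[4] C. Dwork, M. Naor, T. Pitassi, G. Rothblum, Differential privacy under continual observation, STOC, 2010.

[5] T.-H. H. Chan, E. Shi, D. Song, Private and continual release of statistics, ACM Transactions on Information and System Security 14 (2011).

[6] P. Kairouz, B. McMahan, S. Song, O. Thakkar, A. Thakurta, Z. Xu, Practical and private (deep) learning without sampling or shuffling, ICML, 2021.

[7] N. Agarwal, K. Singh, The price of differential privacy for online learning, ICML, 2017.

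[8] H. Asi, T. Koren, D. Liu, K. Talwar, Private online learning via lazy algorithms, arXiv:2406.03620.

[9] Z. Chen, Y. Wang, Locally differentially private distributed online learning with guaranteed optimality, arXiv:2306.14094.

[10] J. Wang, Y. Tang, Differentially private distributed optimization via the intrinsic randomness of zeroth-order estimators: Sampling geometry, convergence, and privacy guarantees, arXiv:2611.01373.

[11] J. Zhang, L. Zhu, D. Fay, M. Johansson, Locally differentially private online federated learning with correlated noise, arXiv:2411.18752.

[12] Y. Zhou, T. Li, Privacy-preserving distributed online mirror descent for nonconvex optimization, arXiv:2501.04222.

[13] Y. Nesterov, Primal-dual subgradient methods for convex problems, Mathematical Programming 120 (2009) 221–259.

[14] A. Nedić, A. Olshevsky, A. Ozdaglar, J. N. Tsitsiklis, On distributed averaging algorithms and quantization effects, IEEE Transactions on Automatic Control 54 (2009). Lemma numbers refer to arXiv:0711.4179.

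[15] O. Bousquet, A. Elisseeff, Stability and generalization, Journal of Machine Learning Research 2 (2002) 499–526.

[16] A. Koloskova, R. McKenna, Z. Charles, K. Rush, B. McMahan, Gradient descent with linearly correlated noise: Theory and applications to differential privacy, NeurIPS, 2023.

[17] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, S. Vadhan, The limits of two-party differential privacy, FOCS, 2010.

[18] M. Hardt, K. Talwar, On the geometry of differential privacy, STOC, 2010.
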